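# How much more data does it take to prove than to learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client who delegates the training of a model needs evidence that the result is close to optimal. PAC verification supplies this evidence through an interactive proof. For a class of VC dimension $d$, it can reduce the client's sample from order $d$ to order $\sqrt d$. The saving is useful only if the honest prover can afford its own sample. We determine how large that sample must be in the worst case.

On a domain of $N$ points, we show that whenever the verifier uses $n$ samples, $O(n^2\log N)$ samples suffice for the honest prover. The verifier is unchanged, and the result holds for every distribution-free statistical task. We then show that, at fixed accuracy, this bound is optimal for all $n$ between $\sqrt d$ and a small multiple of $d$, and all $N\ge \mathrm{poly}(d)$. Some classes can be verified with $O(n)$ samples, yet a prover with $o(n^2\log N)$ samples saves the verifier only a constant factor over learning alone. In particular, no function of the VC dimension bounds the cost of proving.

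## I. Introduction

Machine learning models are often trained by one party and relied upon by another. A customer or a regulator can measure the error of a model on a small holdout set. It is harder to check that no other model in the class would have done much better.

Goldwasser, Rothblum, Shafer and Yehudayoff [1] formalized this check as *PAC verification*. A data-rich prover tries to convince a data-poor verifier that a hypothesis is nearly optimal. At constant accuracy, the verifier always needs $\Omega(\sqrt d)$ samples, and for some classes this many suffice [2]. These bounds describe one side of the exchange. Our subject is the other side: the data needed to produce the proof.

*Threat model.* The two parties agree on a hypothesis class and draw data from the same distribution $D$.

- *Verifier knowledge:* it holds $n$ private samples from $D$.
- *Verifier capabilities:* it may use private coins and any number of rounds. It ends by rejecting or by accepting a hypothesis.
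- *Prover knowledge:* the honest prover holds $m$ samples from $D$. A dishonest prover may know $D$ exactly.
- *Prover capabilities:* a dishonest prover may deviate arbitrarily. Neither party is limited in computation.

*Problem.* Goldwasser et al. asked how the resources of the two parties trade off [1]. For samples, the basic question is the following. **If a fully informed prover can convince a verifier that holds $n$ samples, how many samples does a prover really need?**

The two parties together form a learner, so $n+m=\Omega(d)$. In the other direction, the prover can learn all of $D$, at a cost proportional to the domain size $N$. For inputs of $p$ bits, that cost is exponential in $p$. Better provers are known for particular classes [1], [2], [4], whereas the recent general reductions of Bun, Desai and Ferreira Pinto [3] leave the prover's cost unoptimized. To our knowledge, no better general bound was known in either direction.

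*Contributions.* We answer the question up to constant factors, for finite domains and fixed accuracy.

1. Every honest prover can be replaced by one that uses $O(n^2\log N)$ samples, with no change to the verifier (Theorem 1).
2. As a consequence, a single message of $O(n^2\log^2N)$ bits can replace any interaction. Verification also saves at most a quadratic number of samples, up to a factor $\log N$, in every distribution-free task (Corollary 1).
3. The bound is tight throughout the range of $n$ (Theorem 2). On the classes we construct, the verifier needs $\Omega(d)$ samples until the prover has order $n^2\log N$ samples, and $O(n)$ afterwards. The worst-case cost of supporting an optimal verifier is therefore $\Theta(d^2\log N)$ (Corollary 2).

## II. Delegated learning and PAC verification

### A. Notation

Let $Z$ be a finite set with at least two elements, and let $\Delta(Z)$ be the set of distributions on it. A *task* consists of a family $\mathbb D\subseteq\Delta(Z)$ and, for each $D\in\mathbb D$, a set of *good* outputs. The task is *distribution-free* if $\mathbb D=\Delta(Z)$.

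PAC verification of a class $H\subseteq\{0,1\}^X$ at accuracy $\varepsilon$ is the distribution-free task on $Z=X\times\{0,1\}$ in which $h$ is good when
$$L_D(h)\le\min_{h'\in H}L_D(h')+\varepsilon,\qquad L_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y].$$
Our protocol in Theorem 2 outputs a member of $H$. Our lower bound allows any function $X\to\{0,1\}$ as output. We write TV for total variation distance and $[a]=\{1,\dots,a\}$.

### B. What is a verification protocol?

**Definition 1 (Protocol).** In an *$(n,m)$-protocol*, the verifier and the honest prover receive independent samples from $D^n$ and $D^m$. The value $m=\infty$ means that the honest prover knows $D$ and may send real numbers. The protocol has *errors* $(\delta_c,\delta_s)$ if two conditions hold for every $D\in\mathbb D$.

- *Completeness:* with the honest prover, the verifier accepts with probability at least $1-\delta_c$.
- *Soundness:* with any prover, the verifier accepts an output that is not good with probability at most $\delta_s$.

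The definition in [1], [2] uses one parameter $\delta$ and includes correctness in the completeness condition. It implies ours with errors $(\delta,\delta)$. Ours implies it with $\delta=\delta_c+\delta_s$.

### C. Comparing verification protocols

Every $(n,m)$-protocol is an $(n,\infty)$-protocol, since a prover who knows $D$ can simulate samples. Conversely, $O(n^2N)$ samples determine $D$ within total variation $1/(100n)$, which a verifier with $n$ samples can barely notice. Table I compares this baseline with our results.

*Table I. Sample sizes at constant accuracy and confidence.*

| Setting | Verifier | Honest prover |
|---|---|---|
| Unions of $d$ intervals [2] | $O(\sqrt d)$ | $O(d^2\log d)$ |
| Any protocol, by learning $D$ | $n$ | $O(n^2N)$ |
| Any protocol (Theorem 1) | $n$ | $O(n^2\log N)$ |
| Some classes with an $(O(n),\infty)$-protocol (Theorem 2) | at most $d/1000$ | $\Omega(n^2\log N)$ |

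## III. The sample cost of honest proofs

### A. Provers that never learn the distribution

A prover with $O(n^2\log N)$ samples usually cannot approximate $D$. It can, however, guess a distribution $\widehat D$ and act as the informed prover would act on $\widehat D$. The guess only has to pass one known test that sees $n$ fresh samples. Soundness then protects the output, even if the guess is far from the truth.

**Theorem 1 (A plausible guess is enough).** *Let $\mathbb D\subseteq\Delta(Z)$ be closed and convex, and let $\eta\in(0,1)$. If a task on $\mathbb D$ has an $(n,\infty)$-protocol with errors $(\delta_c,\delta_s)$, then it has an $(n,m)$-protocol with the same verifier, errors $(\delta_c+\eta,\delta_s)$, and*
$$m=\left\lceil \frac{n^2\ln|Z|}{\eta^2}\right\rceil .$$

*Proof sketch.* Following Sandroni's minimax argument for forecast tests [8], it is enough to succeed on average for each prior on $D$. We guess the posterior mean after $j$ observations. The conditional entropy of the next observation can decrease by at most $\ln|Z|$ in total. Hence, for some $j<m$, the next $n$ observations look like independent draws from the guess. This last step is the pinning argument of [9]–[11]. Appendix A gives the details.

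**Corollary 1 (The sample is the proof).** *Under the assumptions of Theorem 1:*

1. *There is an $(n,m)$-protocol with errors $(\delta_c+\eta,\delta_s)$ whose only message is the prover's sample.*
2. *Without a prover, $m+n$ samples suffice to find a good output with probability at least $1-\delta_c-\delta_s-\eta$.*

*Proof.* For the first claim, the verifier simulates the prover of Theorem 1 on the sample it receives. Whatever is sent, the simulation is a legitimate prover strategy, so soundness is preserved. For the second claim, simulate both parties. ∎

Thus **for every distribution-free task, verification saves at most a quadratic number of samples, up to a factor $\log|Z|$.** Mutreja and Shafer proved a quadratic limit, without the logarithm, for binary classification [2].

Convexity cannot be dropped. Under the promise of realizability, the class of all functions on $X$ can be verified with $O(1)$ samples at constant accuracy, while learning it takes $\Omega(|X|)$ [1].

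### B. A building block with hidden orthogonality

The proof of Theorem 1 suggests what a hard instance must look like. Fresh examples must remain dependent even after many others have been seen. We obtain this by drawing examples from a hidden subspace in which all vectors are orthogonal.

Fix $\varepsilon\in(0,1/10]$ and integers $d\ge10^6$ and $\sqrt d\le n\le d$. Put $\alpha=\varepsilon/12$, and let $q$ be the least prime above $2\cdot10^6/\alpha^2$. Set
$$t=\lceil\ln d\rceil,\quad u=20t,\quad g=\lfloor d/u\rfloor,\quad r=\lceil n^2/g\rceil,\quad R=gr.$$
Let $k\ge2000t$ be a multiple of $100$, and set
$$\ell=k/50,\quad s=q^{k/10},\quad b=q^{k+1},\quad J=q^{4kt}.$$
These choices give
$$n^2\le R\le2n^2,\qquad gt\ge d/40,\qquad u\le k/100,\qquad q^{k/100}\ge e^{20t}\ge d^{20}.\tag{1}$$

Equip $V=\mathbb F_q^{2k}$ with the symplectic form
$$\langle x,y\rangle=\sum_{a=1}^k(x_ay_{k+a}-x_{k+a}y_a).$$
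Every vector is orthogonal to itself. A *Lagrangian* is a $k$-dimensional subspace whose vectors are pairwise orthogonal. A *frame* is a linearly independent tuple of pairwise orthogonal vectors. By Witt's theorem [16], the isometries of $V$ act transitively on the frames of any given length.

Let $U=[r]\times V$. We call the first coordinate of a point of $U$ its *tag*.

**Definition 2 (Block).** A *block* $B$ consists of a labeling $\lambda:U\to\{0,1\}$ and, for each tag $i$, a list of $s$ pairwise orthogonal vectors. Its *points* are the pairs $(i,x)$ with $x$ on the $i$-th list. Its hypothesis $h_B$ equals $\lambda$ on these points and $0$ elsewhere.

Let $S=(S_1,\dots,S_r)$ be frames of length $\ell$. They will represent what the prover has seen. We define two distributions.

- $Q_{B,S}$ produces one labeled point. Choose a uniform tag $i$. Then choose a uniform entry of the $i$-th list among those orthogonal to $S_i$, or the first entry if there is none. Label the point by $\lambda$. The hypothesis $h_B$ has zero error on $Q_{B,S}$.
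- $\nu_S$ produces $t$ labeled points. Their tags and labels are independent and uniform. Independently for each $i$, the vectors with tag $i$ are uniform among the tuples that extend $S_i$ to a frame.

**Lemma 1 (Locally simple, globally random).** *There are blocks $B_1,\dots,B_J$, with hypotheses $h_1,\dots,h_J$, that have the following properties.*

1. *The class $\{h_1,\dots,h_J\}$ has VC dimension at most $u$.*
2. *Every $A\subseteq U$ with $|A|\le rb$ has a partition into cells such that each set $A\cap h_j^{-1}(1)$ is the disjoint union of at most one cell and fewer than $u$ further points.*
3. *For independent uniform frames $S_1,\dots,S_r$ of length $\ell$,*
$$\mathbb E_S\,\mathrm{TV}\Big(\frac1J\sum_{j=1}^JQ_{B_j,S}^{\,t},\ \nu_S\Big)\le\frac1{100g}.$$

*Proof sketch.* Draw each list from a random Lagrangian. The resulting blocks form a lossless expander, meaning that small families of blocks overlap very little. This gives the first two properties. Witt's theorem shows that a random block imitates $\nu_S$, and $J$ is large enough for the average over our blocks to do so as well. The full argument is in Appendix B.

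### C. Assembling the class: cheap to verify, expensive to prove

Take $g$ copies of $U$, called *groups*, and choose one block freely in each:
$$X=[g]\times U,\qquad H=\big\{(\gamma,z)\mapsto h_{j_\gamma}(z)\ :\ (j_1,\dots,j_g)\in[J]^g\big\}.\tag{2}$$
A pair (group, tag) is called a *slot*. There are $R$ slots, and $\mathrm{VC}(H)\le gu\le d$.

**Theorem 2 (All or nothing).** *For every $\varepsilon\in(0,1/10]$ there are constants $c,C>0$ with the following property. For all integers $d\ge10^6$, $\sqrt d\le n\le d$ and $N\ge d^C$, some class of VC dimension at most $d$, on at most $N$ points, satisfies both statements below at accuracy $\varepsilon$.*

1. *It has a $(Cn,\infty)$-protocol with errors $(1/10,1/10)$.*
2. *In every protocol with errors $(1/3,1/3)$ whose verifier uses at most $d/1000$ samples, the honest prover uses at least $c\,n^2\ln N$ samples.*

*Proof sketch.* An informed prover announces the distribution. On the $b$ most likely vectors of each slot, Lemma 1 reduces every hypothesis to at most $d$ cells and points. Their masses can be tested with $O(\sqrt d)$ samples. Among the remaining vectors, orthogonal pairs should be rare. A hypothesis with substantial true mass there produces such a pair within $O(\sqrt R)$ samples.

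For the lower bound, hide a Lagrangian in every slot and make the labels pure noise. A prover with fewer than $Rk/200$ samples sees only a short frame in each slot. A dishonest prover can invent such frames while the data come from realizable distributions $Q_{B_j,S}$. The verifier cannot tell the difference until some group supplies more than $t$ examples, which takes $\Omega(d)$ samples. Appendix C contains both arguments.

Applying Theorem 1 to the first statement gives an $(O(n),O(n^2\log N))$-protocol. **For these classes, a constant factor in the prover's sample separates the full saving from essentially no saving.**

Let $n^*(H)$ be the least verifier sample size achievable with an informed prover and errors $(1/10,1/10)$.

**Corollary 2 (The price of an optimal verifier).** *Fix $\varepsilon\in(0,1/10]$.*

1. *Every class of VC dimension at most $d$ on $N\ge2$ points has an $(n^*(H),O(d^2\log N))$-protocol with errors $(1/5,1/10)$.*
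2. *Fix $K\ge1$. For large $d$ and $N\ge d^C$, some such class requires $\Omega(d^2\log N/K^2)$ prover samples whenever the verifier uses at most $Kn^*(H)$ samples and the errors are $(1/3,1/3)$.*
3. *For every $d\ge10^6$ and every $M$, some class of VC dimension at most $d$ has $n^*(H)=O(\sqrt d)$ but no $(d/1000,M)$-protocol with errors $(1/3,1/3)$.*

*Proof.* The verifier can learn alone, so $n^*(H)=O(d)$ [17], and Theorem 1 gives the first claim. For the second, apply Theorem 2 with $n=\lfloor d/(1000CK)\rfloor$. For the third, take $n=\lceil\sqrt d\rceil$ and $N$ large enough. ∎

## IV. Related work

*a) PAC verification.* The framework and the first separations between verifying and learning are due to [1]. Mutreja and Shafer [2] proved the $\Omega(\sqrt d/\varepsilon^2)$ lower bound for the verifier, matched its dependence on $d$ for unions of intervals, and extended the definition to general statistical algorithms. Gur et al. [4] gave protocols for juntas and circuit classes. Bun, Desai and Ferreira Pinto [3] related verification to identity testing against a class of distinguishers. Our protocol follows the pattern of [1]–[3], [5]: the prover describes a distribution and the verifier tests the description.

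*b) Proofs about distributions.* Chiesa and Gur [5] introduced interactive proofs for distribution properties and showed that they can be exponentially more efficient than testers. This is compatible with Corollary 1, because their honest prover only has to succeed on distributions that have the property. Herman and Rothblum built provers with near-linear sample size for label-invariant properties [6]. They also showed that certain properties with sublinear testers require linearly many prover samples for any nontrivial verification [7]. That result is the closest predecessor of Theorem 2. It concerns distribution properties and gives a polynomial gap, whereas ours concerns learning and gives an unbounded one.

*c) Forecast testing and pinning.* Sandroni [8] used a minimax argument to show that an uninformed forecaster can pass any finite-horizon test that accepts the truth. Such a forecaster may announce a dependent process, while our prover must behave as if the data were independent. The pinning technique of Montanari [9] and Raghavendra and Tan [10], in the form used for information-theoretic de Finetti theorems [11], bridges this difference. Theorem 1 combines these two known ideas.

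*d) Testing and pseudorandomness.* Our protocol uses the identity tester of Diakonikolas, Kane and Nikishkin [12], the domain-splitting technique of Diakonikolas and Kane [13], and the standard spectral bound for inner products [15]. The overlap estimate in Lemma 1 adapts the usual probabilistic construction of lossless expanders; see [14].

## V. Conclusion and discussion

At fixed accuracy, the worst-case number of samples needed to convince a verifier that holds $n$ samples is $\Theta(n^2\log N)$. For inputs of $p$ bits, an optimal verifier can therefore always be served by a prover with $O(d^2p)$ samples and a single message. The dependence on $p$ is unavoidable, although it plays no role in learning.

Our results concern samples only. The prover of Theorem 1 comes from a minimax argument and need not be computationally efficient. We have not optimized the dependence of Theorem 2 on $\varepsilon$. It also remains open whether one-message proofs can require order $n^2\log^2N$ bits.

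## Appendix A. Proof of Theorem 1

**Step 1: Set up the game.** For $P\in\mathbb D$ and $T\in Z^n$, let $a_P(T)$ be the probability that the verifier accepts when its sample is $T$ and the prover behaves as the informed honest prover would on $P$. Completeness gives
$$\mathbb E_{T\sim P^n}\,a_P(T)\ge1-\delta_c.\tag{3}$$
A *rule* is a map $\varphi:Z^m\to\mathbb D$. A prover who acts on the guess $\varphi(S)$ is accepted with probability
$$f_\varphi(D)=\mathbb E_{S\sim D^m,\,T\sim D^n}\,a_{\varphi(S)}(T).$$
This is a polynomial in $D$, so it is continuous on the compact set $\mathbb D$.

**Step 2: Find a good rule for each prior.** Let $\pi$ be a probability measure on $\mathbb D$. Draw $D\sim\pi$, and then draw $z_1,z_2,\dots$ independently from $D$. Put
$$D_j=\mathbb E[D\mid z_1,\dots,z_j].$$
This belongs to $\mathbb D$, because $\mathbb D$ is closed and convex. Let $e_j\in[0,\ln|Z|]$ be the conditional entropy of $z_{j+1}$ given $z_1,\dots,z_j$.

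Let $M_j$ be the conditional law of $(z_{j+1},\dots,z_{j+n})$ given $z_1,\dots,z_j$. All its one-dimensional marginals equal $D_j$. The chain rule therefore gives
$$\mathbb E\,\mathrm{KL}(M_j\|D_j^n)=\sum_{i=0}^{n-1}(e_j-e_{j+i}).$$
For each $i$, telescoping gives $\sum_{j=0}^{m-1}(e_j-e_{j+i})\le i\ln|Z|$. Hence some $j<m$ satisfies
$$\mathbb E\,\mathrm{KL}(M_j\|D_j^n)\le\frac{n^2\ln|Z|}{2m}\le\frac{\eta^2}2.$$
By Pinsker's and Jensen's inequalities, $\mathbb E\,\mathrm{TV}(M_j,D_j^n)\le\eta/2$.

Let $\varphi$ compute $D_j$ from the first $j$ examples, with an arbitrary value in $\mathbb D$ on sequences of probability zero. Given these examples, the verifier's sample has law $M_j$. Applying (3) with $P=D_j$ yields
$$\int f_\varphi\,d\pi\ge1-\delta_c-\eta/2.\tag{4}$$

**Step 3: Remove the prior.** In the space of continuous functions on $\mathbb D$, let $\mathcal F$ be the convex hull of the functions $f_\varphi$. Let
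$$\mathcal O=\{f:\min f>1-\delta_c-\eta\},$$
which is open and convex.

Suppose that $\mathcal F$ and $\mathcal O$ are disjoint. The Hahn–Banach and Riesz theorems then give a nonzero signed measure $\pi$ with $\int f\,d\pi\le\int f'\,d\pi$ for all $f\in\mathcal F$ and $f'\in\mathcal O$. Since $\mathcal O$ is closed under adding nonnegative functions, $\pi$ is positive. After normalizing it, we obtain $\int f_\varphi\,d\pi\le1-\delta_c-\eta$ for every rule. This contradicts (4).

Some finite mixture of rules is therefore accepted with probability above $1-\delta_c-\eta$ on every $D$. The new prover draws its rule from this mixture. The verifier is unchanged, so soundness is unchanged. ∎

## Appendix B. Proof of Lemma 1

A *random block* is generated as follows. For each tag $i$, independently draw a uniform Lagrangian $W_i$, and fill the $i$-th list with $s$ independent uniform vectors of $W_i$. Choose the labeling $\lambda$ uniformly and independently of the lists. Let $B_1,\dots,B_J$ be independent random blocks.

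**Step 1: A random block avoids small sets.** We claim that, for every fixed $A\subseteq U$ with $|A|\le2r^2bs$ and every $0\le a\le u$,
$$\Pr[\text{the block has at least }a\text{ points in }A]\le q^{-ka/2}.\tag{5}$$

Fix $a$ of the $rs$ list entries and reveal them one at a time. When an entry is revealed, let $Y$ be the span of the previously revealed entries with the same tag. Then $\dim Y\le k/100$, and the new vector lies in $Y$ with probability $q^{\dim Y-k}$.

Otherwise the new vector is uniform on $Y^\perp\setminus Y$. Indeed, its conditional law is invariant under the isometries that fix $Y$ pointwise, and these act transitively on $Y^\perp\setminus Y$ by Witt's theorem.

We have $|Y^\perp\setminus Y|\ge q^{1.99k}/2$, and (1) gives $|A|\le2q^{1.12k+1}$. The new point thus lies in $A$ with conditional probability at most
$$q^{-0.99k}+4q^{1-0.87k}\le q^{-0.8k}.$$
There are at most $(rs)^a\le q^{0.11ka}$ choices of entries, which proves (5).

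**Step 2: Small families overlap little.** We show that the following property holds with probability at least $3/4$.

> (E) Every nonempty family of at most $2rb$ of the blocks has a member that shares fewer than $u$ points with the union of the other members.

Suppose that a family of $v$ blocks violates (E). Mark $u$ shared points in each member. In a uniformly random ordering of the family, each marked point belongs to an earlier block with probability at least $1/2$. So there are an ordering and integers $a_1,\dots,a_v\in\{0,\dots,u\}$, with sum at least $vu/2$, such that the $i$-th block has at least $a_i$ points in the union of its predecessors.

That union has at most $2r^2bs$ points. By (5) and independence, a fixed ordered family and fixed integers have this property with probability at most $q^{-kvu/4}=q^{-5ktv}$. Therefore
$$\Pr[\text{(E) fails}]\le\sum_{v\ge1}\big(J(u+1)q^{-5kt}\big)^v=\sum_{v\ge1}\big((u+1)q^{-kt}\big)^v\le\frac14 .$$

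**Step 3: Deduce properties 1 and 2 from (E).** Any two of the blocks share fewer than $u$ points. If $u+1$ points were shattered, the all-ones labeling and a labeling with exactly one zero would come from two blocks sharing $u$ points. This proves property 1.

Now let $|A|\le rb$. We claim that every nonempty family of blocks, of any size, has a member sharing fewer than $u$ points *of $A$* with the other members. Suppose that some family has no such member. For each point of $A$ that lies in at least two members, select two members containing it. The selected family is nonempty and has at most $2rb$ members. Each of them still shares at least $u$ points with the others, which contradicts (E).

Starting from all $J$ blocks, repeatedly remove a member provided by this claim. Let the cell of $B_j$ consist of the points of $A\cap h_j^{-1}(1)$ that lie in no block removed later. These cells are disjoint, and each omits fewer than $u$ points of $A\cap h_j^{-1}(1)$. Put the unassigned points of $A$ in one further cell. This proves property 2.

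**Step 4: A random block imitates $\nu_S$.** Fix $S$. Draw a random block $B$ and then $t$ examples from $Q_{B,S}$. Condition on their tags, which are independent of $B$. Let $G$ be the event that, for each $i$, the vectors with tag $i$ extend $S_i$ to a frame.

The law of the vectors is invariant under applying, in each tag $i$, any isometry that fixes $S_i$ pointwise. By Witt's theorem, they are uniform among the frame extensions given $G$. On $G$ the points are distinct, and they were selected independently of $\lambda$, so their labels are independent and uniform. It remains to bound the probability that $G$ fails.

Consider one of the at most $t$ tags $i$ that occur, and condition on $W_i$. The number of entries orthogonal to $S_i$ is binomial, with mean $\mu\ge sq^{-\ell}=q^{0.08k}$. There are three ways to fail.

- This number is below $\mu/2$. By Chebyshev's inequality, that has probability at most $4/\mu$.
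- It is at least $\mu/2$, but some entry is selected twice. That has probability at most $t^2/\mu$.
- Distinct entries are selected, but together with $S_i$ they are linearly dependent. The selected vectors are then independent and uniform in $W_i\cap S_i^\perp$, which has at least $q^{k-\ell}$ elements. So that has probability at most $tq^{2\ell+t-k}$.

Summing over the tags and using (1),
$$\mathrm{TV}\big(\mathbb E_BQ_{B,S}^{\,t},\nu_S\big)\le t(4+t^2)q^{-0.08k}+t^2q^{-0.95k}\le q^{-k/20}.$$

**Step 5: Pass to $J$ blocks.** Write $p=\mathbb E_BQ_{B,S}^{\,t}$. For each outcome $z$, the variable $Q_{B,S}^{\,t}(z)$ lies in $[0,1]$, so its variance is at most $p(z)$. There are $(2rq^{2k})^t\le q^{3kt}$ outcomes. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\mathrm{TV}\Big(\frac1J\sum_jQ_{B_j,S}^{\,t},\ p\Big)\le\frac12\sum_z\sqrt{\frac{p(z)}J}\le q^{-kt/2}.$$
The left side of property 3 thus has expectation at most $2q^{-k/20}$ over the blocks. With probability at least $1/2$, it is at most $4q^{-k/20}\le1/(100g)$. Together with Step 2, this shows that all three properties hold simultaneously with positive probability. ∎

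## Appendix C. Proof of Theorem 2

Let $k$ be the largest multiple of $100$ with $Rq^{2k}\le N$. If $C$ is large enough in terms of $q$, then $N\ge d^C$ implies
$$k\ge2000t\qquad\text{and}\qquad k\ge\frac{\ln N}{4\ln q}.$$
We use the class (2). Steps 1–3 construct the protocol, and Steps 4–6 prove the lower bound.

We need one published result. For distributions $P,Q$ on a finite ordered set, let $\|P-Q\|_{\mathcal A_\kappa}$ be the maximum of $\sum_I|P(I)-Q(I)|$ over partitions into at most $\kappa$ intervals.

**Fact ([12]).** *Given $P$ explicitly, $O(\sqrt\kappa/\alpha^2)$ samples from $Q$ suffice to distinguish $Q=P$ from $\|P-Q\|_{\mathcal A_\kappa}\ge\alpha$ with probability at least $2/3$.*

Repetition raises the probability to $0.99$. Any $d$ elements can be isolated by $2d+1$ intervals. Hence $O(\sqrt d/\alpha^2)$ samples detect any set of at most $d$ elements whose masses under $P$ and $Q$ differ by $\alpha$ or more. We call this the *sparse test*.

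**Step 1: Reduce verification to three discrepancies.** Let $D$ be the true distribution. The prover sends a distribution $P$ on $X\times\{0,1\}$, and the honest prover sends $P=D$. The verifier runs the three tests below. If all pass, it outputs a minimizer of $L_P$ over $H$.

Put $E_{h,y}=h^{-1}(1)\times\{y\}$. Then
$$L_D(h)=D(X\times\{1\})+D(E_{h,0})-D(E_{h,1}).$$
The first term does not depend on $h$. So if $|P(E_{h,y})-D(E_{h,y})|\le\varepsilon/4$ for all $h\in H$ and both labels $y$, the output is good.

In each slot, call *heavy* the $b$ vectors of largest marginal mass under $P$, breaking ties arbitrarily. Call the other vectors *light*. Each group has $rb$ heavy points, which we partition into cells by Lemma 1. Every $E_{h,y}$ is then a disjoint union of three sets:

- $E^1$, a union of at most $g\le d$ labeled cells;
- $E^2$, a set of at most $gu\le d$ labeled points;
- $E^3$, the light part.

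If the output is not good, then $P$ and $D$ differ by more than $\varepsilon/12=\alpha$ on one of these sets, for some $h$ and $y$.

**Step 2: Test the heavy part.** The first test maps each heavy example to its labeled cell, maps all light examples to one extra symbol, and applies the sparse test. The second test applies the sparse test directly on $X\times\{0,1\}$.

These tests detect a discrepancy on $E^1$ and on $E^2$, respectively, with probability at least $0.99$. Each rejects $P=D$ with probability at most $0.01$.

**Step 3: Test the light part.** Let $P_\sigma$ be the mass of slot $\sigma$ under $P$. The third test draws $n_3=\lceil100\sqrt R/\alpha\rceil$ examples. It gives each example in slot $\sigma$ an independent uniform color among $1+\lfloor RP_\sigma\rfloor$ colors. It rejects if two light examples have the same slot, the same color, and orthogonal vectors.

*Completeness.* Suppose that $D=P$. Let $p(x)$ be the marginal mass of the vector $x$ in slot $\sigma$ if $x$ is light, and $0$ otherwise. Then $p(x)\le P_\sigma/b$.

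Let $\zeta$ be a primitive complex $q$-th root of unity. We have
$$\mathbf 1[\langle x,x'\rangle=0]=\frac1q\sum_{a\in\mathbb F_q}\zeta^{a\langle x,x'\rangle}.$$
For $a\ne0$, the matrix $(\zeta^{a\langle x,x'\rangle})_{x,x'}$ is $q^k$ times a unitary matrix. Consequently,
$$\sum_{\langle x,x'\rangle=0}p(x)p(x')\le\frac{P_\sigma^2}q+q^k\sum_xp(x)^2\le\frac{2P_\sigma^2}q .$$
A given pair of examples therefore causes rejection with probability at most
$$\sum_\sigma\frac{2P_\sigma^2}{q(1+\lfloor RP_\sigma\rfloor)}\le\frac2{qR}.$$
The test rejects with probability at most $n_3^2/(qR)\le101^2/(\alpha^2q)\le0.01$.

*Soundness.* A hypothesis is positive on at most $s$ vectors per slot, so $P(E^3)\le s/b\le\alpha$. A discrepancy above $\alpha$ therefore forces $D(E^3)>\alpha$. By Chernoff's bound, at least $50\sqrt R$ examples fall in $E^3$, except with probability $e^{-12}$.

The pairs (slot, color) of these examples are independent and identically distributed on at most $2R$ values. By Maclaurin's inequality, $j$ such draws are most likely to be distinct under the uniform distribution. They are therefore distinct with probability at most $\exp(-j(j-1)/(4R))$.

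So with probability at least $0.99$, two examples in $E^3$ share their slot and color. Their vectors are on the same list of the same block and are hence orthogonal. The test then rejects.

The protocol has errors $(0.03,0.01)$ and uses $O(\sqrt d/\alpha^2+\sqrt R/\alpha)=O(n/\varepsilon^2)$ samples. This proves the first statement.

**Step 4: Define two experiments.** Suppose that some protocol with errors $(1/3,1/3)$ uses at most $d/1000$ verifier samples and $m\le Rk/200$ prover samples. In addition to the verifier's sample, draw $100$ test examples that neither party sees. The verifier's examples and the test examples are together called *fresh*. Their number is $n'\le d/900$.

- *Noise.* Draw an independent uniform Lagrangian for each slot. An example has a uniform slot, a uniform vector in that slot's Lagrangian, and a uniform label. The prover is honest.
- *Signal.* For each group $\gamma$, draw independent uniform frames $S^\gamma=(S_1^\gamma,\dots,S_r^\gamma)$ of length $\ell$ and a uniform index $j_\gamma\in[J]$. An example has a uniform group $\gamma$ and is then drawn from $Q_{B_{j_\gamma},S^\gamma}$. The prover runs the honest strategy on a fabricated sample. It draws $m$ uniform slots, reads successive vectors from the corresponding frames, and attaches uniform labels. If a frame is exhausted, it continues arbitrarily.

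Every distribution that arises in the signal experiment is realizable by $H$.

**Step 5: Couple the experiments.** In both experiments we can prepare the data in advance. Each slot gets a queue of $\ell$ labeled vectors for the prover, and each group gets a queue of $t$ labeled points for the fresh examples. We then draw the prover's slots and the fresh examples' groups, uniformly and independently of the queues, and read the queues in order.

By (1) and $m\le R\ell/4$, some queue is exhausted with probability at most
$$R\Big(\frac{em}{R\ell}\Big)^{\ell}+g\Big(\frac{en'}{gt}\Big)^t\le2d^2(e/4)^{40t}+de^{-2t}\le0.02 .$$

Consider the following *ideal* law for the queues, independent across groups. The prover's queues in group $\gamma$ are independent uniform frames $S^\gamma$ with uniform labels. Given these, the fresh queue has law $\nu_{S^\gamma}$.

In the noise experiment, condition on the tags in the fresh queues. Each slot then contributes at most $\ell+t$ vectors. They are linearly independent in every slot, except with probability at most $Rq^{\ell+t-k}\le0.01$. Given linear independence, they form independent uniform frames, by Witt's theorem. So the queues are within total variation $0.01$ of the ideal law.

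In the signal experiment, property 3 of Lemma 1, summed over the $g$ groups, gives the same bound.

The joint laws of the prover's input and the fresh examples in the two experiments are therefore within total variation $0.04$. In both experiments, the same two algorithms are run on these inputs.

**Step 6: Reach a contradiction.** Let $F$ be the event that the verifier accepts a hypothesis that misclassifies at least $25$ test examples.

In the noise experiment, the test labels are uniform and independent of everything else. Completeness and Hoeffding's inequality give
$$\Pr[F]\ge2/3-e^{-12.5}>0.66 .$$

In the signal experiment, condition on the frames, the indices and the fabricated sample. The fresh examples are then independent draws from a fixed realizable distribution, and the prover follows a fixed strategy. By soundness, a hypothesis of error above $\varepsilon$ is accepted with probability at most $1/3$. A hypothesis of error at most $\varepsilon\le0.1$ makes $25$ or more test errors with probability at most $e^{-4.5}$. Hence
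$$\Pr[F]\le1/3+e^{-4.5}<0.35 .$$

These probabilities differ by more than $0.04$, which contradicts Step 5. We conclude that
$$m>\frac{Rk}{200}\ge\frac{n^2\ln N}{800\ln q}.$$
This proves the second statement. ∎
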